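\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{aspt}[thm]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Sharp and Uniform Quasi-Optimality of +K Restarting\\ Near a Simple Lowest Eigenpair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Locally optimal (+K) restarting lets a symmetric eigensolver discard most of its basis with little loss of convergence. Wu, Xue and Stathopoulos explained this by a global quasi-optimality theorem, which concerns a fixed step and rests on four assumptions about the course of the iteration. We study the same question for a simple lowest eigenvalue, one starting vector, and a sufficiently small initial relative eigenvalue error $\tau_0^2$. For LOPCG and for thick-restarted GD+K with a fixed positive definite preconditioner, we first show, with none of the four assumptions, that the error after $k$ steps is within $C^k\tau_0^4$ of the minimum over all directions generated so far. The exponent $4$ is best possible; the earlier one was $3$. We then show that the errors of LOPCG at all steps agree, up to a factor $1+\cO(\tau_0^2)$, with those of exact conjugate gradients for one operator within $\cO(\tau_0)$ of a direct sum of copies of the linearized operator. If the Chebyshev--Krylov basis of the initial error is well conditioned, LOPCG stays quasi-optimal for polynomially many steps in $1/\tau_0$. These results extend to preconditioned Lanczos+1 with $m\ge2$ inner steps when its inner polynomial is nearly constant. Finally, we prove that without such a condition quasi-optimality can fail in the third cycle, for every $m\ge2$.
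\end{abstract}

\section{Introduction}
Large sparse eigenvalue problems are solved by iterative methods that can store only a small part of the subspace they generate. We consider the lowest eigenpair of
\begin{equation}
Av_i=\lambda_iBv_i,\qquad \lambda_1<\lambda_2\le\dots\le\lambda_n,
\end{equation}
where $A,B\in\R^{n\times n}$ are symmetric, $B$ is positive definite, and the $v_i$ are $B$-orthonormal.

The +K technique keeps the previous Ritz vector at a restart. It underlies the locally optimal preconditioned conjugate gradient method (LOPCG) \cite{Kn01}, the Generalized Davidson method GD+K \cite{SS}, and the thick-restart preconditioned Lanczos method TRPL+K \cite{WXS}. In practice these methods often converge almost as if they had not been restarted.

Wu, Xue and Stathopoulos \cite{WXS} gave this observation a precise form. Let $\rho(x)=x^TAx/x^TBx$, let $\theta_0$ be the initial error angle, and let $y_k^*$ minimize $\rho$ over the span of $x_0$ and the first $k$ search directions. They call the iterate $x_k$ \emph{globally quasi-optimal} if
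\begin{equation}\label{qopt}
\frac{\rho(x_k)-\rho(y_k^*)}{\rho(x_k)-\lambda_1}\to0\qquad\text{as }\theta_0\to0.
\end{equation}
For preconditioned Lanczos+1 (PL+1) with $m$ inner steps and for fixed $k$, their main theorem bounds the numerator by $\cO(\theta_0^3)$ and the ratio by $\cO(\theta_0)$. It assumes two-sided linear convergence, a positive angle between $v_1$ and the search directions, a nearly constant inner polynomial, and the differentiability of a certain cosine at $\theta_0=0$.

In this paper we strengthen that theorem in three ways, always for a sufficiently accurate starting vector. First, we bound the numerator by $\cO(\theta_0^4)$, for a class of methods that allows thick restarting (Theorem~\ref{thm1}). No assumption on the iteration is needed for LOPCG or GD+K with a fixed positive definite preconditioner, and only the polynomial assumption is needed for PL+1. The ratio is then $\cO(\theta_0^2)$ as long as the error at step $k$ is comparable to the initial one. Second, for LOPCG, and for PL+1 under the polynomial assumption, we obtain an optimality statement that holds for all $k$ at once (Theorem~\ref{thm2}). For well-spread spectra it gives a bound on the ratio that is polynomial in $k$ (Theorem~\ref{thm3}). Third, we show that the orders in $\theta_0$ are sharp, and that the polynomial assumption cannot be dropped for any $m\ge2$.

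Section~\ref{sec2} sets up a common framework and reviews related results. Section~\ref{sec3} contains the analysis and Section~\ref{sec4} the examples. The proofs of the technical lemmas are in the Appendix.

\section{Background and Related Work}\label{sec2}
\subsection{A common framework for +K restarting}
Let $x_{-1}=0$. At step $k$, a \emph{+K iteration} chooses a direction $g_k$ and a subspace $\cS_k$ with
\begin{equation}\label{class}
\spn\{x_k,x_{k-1},g_k\}\subseteq\cS_k\subseteq U_{k+1},\qquad U_{k}=\spn\{x_0,g_0,\dots,g_{k-1}\},
\end{equation}
and takes for $x_{k+1}$ a minimizer of $\rho$ over $\cS_k$. We call it \emph{three-term} if the first inclusion is an equality. The vector $y_k^*$ minimizes $\rho$ over $U_k$. Let $M$ be a symmetric positive definite preconditioner and $F_k=A-\rho(x_k)B$.

LOPCG is the three-term iteration with $g_k=MF_kx_k$. GD+K, started from $x_0$ alone and targeting $\lambda_1$, uses the same $g_k$. It satisfies \eqref{class} for every basis size and thick-restart size, provided the previous Ritz vector is kept.

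PL+1 minimizes $\rho$ over
\[
\spn\{x_k,\ MF_kx_k,\ \dots,\ (MF_k)^mx_k,\ x_{k-1}\},
\]
which is the space of \cite{GY} enlarged by $x_{k-1}$. Write $x_{k+1}=ax_k+bx_{k-1}+g_k$, where $g_k=M\pi_k(F_kM)F_kx_k$ and $\deg\pi_k<m$. With this $g_k$, PL+1 is a three-term iteration, and $U_k$ is the comparison space of \cite{WXS}. For $m=1$ it is LOPCG.

We retain $x_{k-1}$ itself, as TRPL+K does. The algorithm displayed in the analysis of \cite{WXS} forms its retained direction $p_k$ by explicit conjugation, but the proofs there use $x_{k+1}\in\spn\{x_k,p_k\}$, which corresponds to the form treated here.

\subsection{Earlier convergence results}
Knyazev \cite[\S1.5]{Kn86} conjectured that the locally optimal recurrence is asymptotically equivalent to conjugate gradients (CG) for the quadratic form of $A-\lambda_1B$. We use his energy seminorm and normalization. Stathopoulos and Saad \cite{SS} motivated +K restarting through CG on the correction equation. Comparing finitely many steps of nonlinear and linear CG is a classical idea; see Cohen \cite{Co}.

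Ovtchinnikov \cite{Ov}, Benner and Liang \cite{BL}, and Shen and Liang \cite{SL} bound the error reduction over a few steps in terms of a condition number $\kappa$. For LOPCG their factors are $1-\cO(1/\kappa)$ per step. An accelerated rate is proved for a different method in \cite{SCB}. These are worst-case rates, and they do not compare $x_k$ with $y_k^*$.

Theorem~\ref{thm2} borrows from the rounding error analysis of the Lanczos process. Greenbaum \cite{Gr} showed that a perturbed Lanczos recurrence is an exact one for a larger matrix with clustered eigenvalues, and Paige \cite{Pa} gave an augmented form of the recurrence. Chen \cite{Ch} recently showed that the larger matrix can be taken near a direct sum of copies of the original, at a distance linear in the local errors with a factor depending on $k$; see also \cite{Kn26}. Lemma~\ref{lift} is a version of this construction, and the idea is theirs. We prove it because we need infinitely many steps and a bound by the sum of the local errors. The use of Chebyshev polynomials in Theorem~\ref{thm3} is in the spirit of \cite{CT}.

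\section{Asymptotic Convergence Analysis of +K Iterations}\label{sec3}
\subsection{Preliminaries}
Define
\[
H=\frac{A-\lambda_1B}{\lambda_2-\lambda_1},\qquad
\varepsilon(x)=\frac{x^THx}{x^TBx}=\frac{\rho(x)-\lambda_1}{\lambda_2-\lambda_1},\qquad
\tau_k=\varepsilon(x_k)^{1/2},\qquad \Gamma_k=\varepsilon(x_k)-\varepsilon(y_k^*).
\]
The ratio in \eqref{qopt} is $\Gamma_k/\tau_k^2$. The sequence $\tau_k$ is nonincreasing, and for a given pencil $\tau_0$ has the same order as $\theta_0$. We use the scaled residual $r_k=(H-\tau_k^2B)x_k$.

Let $\ip xy=x^THy$ and $|x|=\ip xx^{1/2}$. This is an inner product on $\E=\{e:v_1^TBe=0\}$, where $\|e\|_B\le|e|$. For $e\in\E$ we have $\varepsilon(v_1+e)=|e|^2/(1+\|e\|_B^2)$. Hence, with $\varepsilon=\varepsilon(v_1+e)$,
\begin{equation}\label{chart}
\varepsilon\le|e|^2\ \text{ always},\qquad |e|^2\le\varepsilon+2\varepsilon^2\ \text{ if }\varepsilon\le\tfrac12.
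\end{equation}
A vector with $\varepsilon(x)<1$ is not in $\E$, so we may normalize $x_k=v_1+e_k$ with $e_k\in\E$. For symmetric $N$, let $\|N\|_+=\|(H+B)^{1/2}N(H+B)^{1/2}\|_2$.

\begin{aspt}\label{asm}
There are symmetric matrices $M_k$, $M_*$ and constants $\mu>0$, $\omega\ge0$ such that, for all $k$, $g_k$ is a nonzero multiple of $M_kr_k$ and
\[
\|M_*\|_+\le1,\qquad\|M_k-M_*\|_+\le\omega\tau_k,\qquad|r_k^TM_kr_k|\ge\mu\tau_k^2.
\]
\end{aspt}

We take $g_k=M_kr_k$. With $P=I-v_1v_1^TB$, the \emph{linearized operator} is $K=PM_*H$ on $\E$. It is self-adjoint for $\ip\cdot\cdot$, and $\|K\|\le1$.

\medskip\noindent{\bf Remark.} For LOPCG and GD+K, Assumption~\ref{asm} holds automatically when $\tau_0$ is small. Scale $M$ so that $\|M\|_+=1$, and take $M_k=M_*=M$ and $\omega=0$. Let $\sigma>0$ be the smallest eigenvalue of $K$. Then $\|Hx_k\|_M\ge\sqrt\sigma|e_k|$ and $\|\tau_k^2Bx_k\|_M\le\tau_k^2\|x_k\|_B=\tau_k|e_k|$. So $\mu=\sigma/4$ works if $\tau_0\le\sqrt\sigma/2$.

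\medskip\noindent{\bf Remark.} For PL+1 with $m\ge2$, take $M_k$ to be a fixed multiple of $M\pi_k(F_kM)$. The polynomial assumption of \cite{WXS} states that $M_k-M_j=\cO(\sin\theta_j)$ for $j<k$, where $\sin\theta_j\le\tau_j$. Read with bounded $M_0$ and uniform constants, it gives the first two conditions, with $M_*=\lim M_k$. The third condition then follows. Indeed, $r_k$ is orthogonal to $x_k$ and $x_{k-1}$, so the Krylov component $g_k$ of $x_{k+1}$ satisfies
\[
r_k^Tg_k=r_k^Tx_{k+1}=(\tau_{k+1}^2-\tau_k^2)\,x_k^TBx_{k+1}.
\]
Also $\tau_{k+1}/\tau_k$ is bounded away from $1$, by the proof of Lemma~\ref{basic}(ii) applied to the direction $Mr_k$.

\medskip
In the rest of this section, Assumption~\ref{asm} is in force and $\tau_0$ is below a threshold. The threshold, the positive constants $c$ and $C$, and the constants in $\cO(\cdot)$ \emph{depend only on $\mu$ and $\omega$}. In particular they do not depend on $n$ or $k$. Vectors in $\cO(\cdot)$ are measured by $|\cdot|$, and terms with index $-1$ are omitted unless stated otherwise. If $x_N=v_1$ for a first $N$, the iteration stops and we put $x_k=v_1$ for $k>N$. The sequences defined below are then finite.

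\subsection{Preliminary results}
Define the following vectors of $\E$:
\[
d_k=g_k-(v_1^TBg_k)x_k,\qquad s_k=e_k-e_{k+1},\qquad u_k=s_k/|s_k|.
\]

\begin{lem}\label{basic}
There is $\xi\in(0,1)$, depending only on $\mu$ and $\omega$, such that:
\begin{enumerate}
\item[(i)] $d_k=Ke_k+\cO(\tau_k^2)$, and both $|\ip{d_k}{e_k}|$ and $|\ip{Ke_k}{e_k}|$ are at least $c\tau_k^2$;
\item[(ii)] $\tau_{k+1}\le\xi\tau_k$ and $c\tau_k\le|s_k|\le C\tau_k$;
\item[(iii)] $\ip s{e_{k+1}}=\cO(\tau_{k+1}^3|s|)$ for all $s\in\cS_k\cap\E$, and $\ip{u_k}{u_{k-1}}=\cO(\tau_k^2)$.
\end{enumerate}
\end{lem}

Let $W_k=\spn\{d_0,\dots,d_{k-1}\}$. Since $x_j\in U_j$, induction gives $U_k=\spn\{x_0\}+W_k$. So $W_k=U_k\cap\E$, and $W_k$ contains $s_0,\dots,s_{k-1}$. Let $\Pi_k$ be the orthogonal projector of $\E$ onto $W_k$, and set
\[
X_k=|\Pi_ke_k|,\qquad D_k=\dist(e_0,W_k),\qquad\text{so that}\quad|e_k|^2=D_k^2+X_k^2.
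\]
We can write $y_k^*=v_1+e$ with $e\in e_0+W_k$. By \eqref{chart}, $\varepsilon(y_k^*)\ge D_k^2-2\tau_k^4$, and therefore
\begin{equation}\label{gap}
\Gamma_k\le X_k^2+2\tau_k^4.
\end{equation}

The next lemma shows that the steps of a three-term iteration satisfy a Lanczos recurrence whose errors are summable.

\begin{lem}\label{rec}
For a three-term iteration, $W_k=\spn\{u_0,\dots,u_{k-1}\}$. There are scalars $\kappa_k=1+\cO(\tau_0^2)$, with $\kappa_0=1$, such that the vectors $f_k=\kappa_ke_k$ satisfy $\ip{f_k-f_{k+1}}{f_{k+1}}=0$. Put
\[
\delta_k=|f_k-f_{k+1}|,\qquad q_k=(f_k-f_{k+1})/\delta_k,\qquad R_k=\ip{Kf_k}{f_k},
\]
\[
\alpha_k=\frac{R_k+R_{k+1}}{\delta_k^2},\qquad\beta_0=0,\qquad\beta_k=-\frac{R_k}{\delta_{k-1}\delta_k}\quad(k\ge1),
\]
with $\beta_N=0$ if the iteration stops at $x_N$. Then $c\tau_k\le\delta_k\le C\tau_k$, $q_k=u_k+\cO(\tau_k^2)$, the $\alpha_k$ and $\beta_k$ are bounded, and
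\begin{equation}\label{lan}
Kq_k=\beta_kq_{k-1}+\alpha_kq_k+\beta_{k+1}q_{k+1}+h_k,
\end{equation}
where $\sum_k(|h_k|+|\nu_k|)\le C\tau_0$ with $\nu_k=\beta_k\ip{q_k}{q_{k-1}}$.
\end{lem}

Let $\cL$ be the Hilbert space of power series $\psi(\zeta)=\sum_{j\ge0}z_j\zeta^j$ with $z_j\in\E$ and $\|\psi\|^2=\sum_j|z_j|^2<\infty$. Its norm is the mean-square norm on the circle $|\zeta|=1$. We identify $\E$ with the constant series. Let $\bK$ apply $K$ to each coefficient, so that $\bK$ is a direct sum of copies of $K$. Let $\iota_k$ be the coordinate vectors of $\ell^2$, and write $q^*=\ip q\cdot$.

\begin{lem}\label{lift}
Let unit vectors $q_k$ satisfy \eqref{lan} with bounded $\alpha_k,\beta_k$ and $\beta_0=0$, and let $T$ be the symmetric tridiagonal operator with these entries. Put
\[
Q_k(\zeta)=I+(\zeta-1)q_kq_k^*,\qquad\Phi_k=Q_0\cdots Q_{k-1},\qquad\phi_k=\Phi_kq_k.
\]
Then $V\iota_k=\phi_k$ defines an isometry into $\cL$, and there is a self-adjoint operator $\widetilde K$ on $\cL$ with
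\[
\widetilde KV=VT,\qquad\|\widetilde K-\bK\|\le24\sum_k(|h_k|+|\nu_k|).
\]
\end{lem}

The $\Phi_k$ are Blaschke--Potapov products, and the $\phi_k$ are the associated Takenaka--Malmquist functions. No property of these classical objects is assumed in the proof.

\subsection{Main theorems}
We proceed in three steps.
\begin{enumerate}
\item For every +K iteration, $X_k$ is of order $\tau_0^2$ and grows at most geometrically in $k$.
\item A three-term iteration is the value at $\zeta=1$ of an exactly optimal iteration in $\cL$.
\item When evaluation at $\zeta=1$ is nearly isometric on the Krylov space of that iteration, the geometric growth can be replaced by polynomial growth.
\end{enumerate}

\begin{thm}\label{thm1}
For every +K iteration satisfying Assumption~\ref{asm}, with $\tau_0$ sufficiently small,
\begin{equation}\label{main1}
\Gamma_k\le C^k\tau_0^4\qquad\text{for all }k\ge1.
\end{equation}
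Moreover, $\sup_k\Gamma_k\le\tau_0^{2+2\vartheta}$ for some $\vartheta>0$ depending only on $\mu$ and $\omega$.
\end{thm}

\begin{proof}
We choose a small constant $c_0$, then a large constant $L\ge\max\{2,2/c_0\}$, and prove $X_k\le L^k\tau_0^2$ by induction. The constants $c,C$ in the induction do not depend on $c_0$ or $L$. We have $X_0=0$. Suppose that the bound holds up to index $k$.

If $c_0\tau_k\le L^k\tau_0^2$, then $X_{k+1}\le|e_{k+1}|\le2\tau_k\le L^{k+1}\tau_0^2$. So assume $L^k\tau_0^2<c_0\tau_k$. Then $X_j\le c_02^{j-k}\tau_k$ for $j\le k$.

\emph{The steps form a good basis.} Since $W_j\subseteq W_{j+1}$, for $j<k$ we have
\begin{equation}\label{piu}
|\Pi_ju_j|\le C(X_j+X_{j+1})/\tau_j\le Cc_02^{j-k}.
\end{equation}
The vectors $\hat u_j=(I-\Pi_j)u_j\in W_{j+1}\ominus W_j$ are mutually orthogonal. For small $c_0$, \eqref{piu} therefore gives $|\sum_{j<k}a_ju_j|\ge\frac12\|a\|_2$. As $\dim W_j\le j$, the vectors $u_0,\dots,u_{j-1}$ are a basis of $W_j$ for each $j\le k$.

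\emph{The new direction is nearly orthogonal to $W_{k-1}$.} By Lemma~\ref{basic},
\[
Ku_j=(d_j-d_{j+1})/|s_j|+\cO(\tau_j),
\]
and the first term lies in $W_{j+2}$. Expanding $w\in W_{k-1}$ in the basis above, we get $\dist(Kw,W_k)\le C\tau_0|w|$. Hence
\[
|\ip{d_k}w|\le|\ip{e_k}{Kw}|+C\tau_k^2|w|\le(X_k+C\tau_0^2)|w|,
\]
that is, $|\Pi_{k-1}d_k|\le X_k+C\tau_0^2$.

\emph{The search space contains a nearly optimal step.} Let $z=(I-\Pi_k)d_k$. Write $\Pi_kd_k=\Pi_{k-1}d_k+b\hat u_{k-1}$, where $b=\cO(\tau_k)$. The vector $\hat z=d_k-bu_{k-1}$ lies in $\cS_k\cap W_{k+1}$, and $\hat z-z=\Pi_{k-1}d_k-b\Pi_{k-1}u_{k-1}$. By the first inequality in \eqref{piu},
\[
|\hat z-z|\le CY,\qquad Y=X_k+X_{k-1}+\tau_0^2.
\]
For small $c_0$ we have $|\ip z{e_k}|\ge|\ip{d_k}{e_k}|-|d_k|X_k\ge c\tau_k^2$. So $|z|\ge c\tau_k$, and $t=\ip z{e_k}/|z|^2=\cO(1)$. Put $\hat e=e_k-t\hat z$. Since $W_{k+1}=W_k\oplus\spn\{z\}$,
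\[
\Pi_{k+1}\hat e=\Pi_ke_k-t(\hat z-z),\qquad\text{so}\qquad|\hat e|^2\le D_{k+1}^2+CY^2.
\]
Now $v_1+\hat e\in\cS_k$, and \eqref{chart} gives $|e_{k+1}|^2\le\tau_{k+1}^2+2\tau_0^4\le|\hat e|^2+2\tau_0^4$. Subtracting $D_{k+1}^2$ yields $X_{k+1}\le CY\le3CL^k\tau_0^2$. This closes the induction if $L\ge3C$.

The bound \eqref{main1} follows from \eqref{gap}. We also have $\Gamma_k\le\tau_k^2\le\xi^{2k}\tau_0^2$. Take $C>1$ in \eqref{main1}, choose $\vartheta\in(0,1)$ with $C^\vartheta\xi^{2(1-\vartheta)}=1$, and form the weighted geometric mean of the two bounds.
\end{proof}

\noindent{\bf Remark.} The ratio in \eqref{qopt} is at most $C^k(\tau_0^2/\tau_k)^2$. Thus, for fixed $k$, the iterate $x_k$ is globally quasi-optimal whenever $\tau_0^2/\tau_k\to0$. Quasi-optimality can fail only if the method has already squared its error, and Proposition~\ref{ex1} shows that this exception occurs. The lower bound $\tau_k^2\ge\underline\xi^k\tau_0^2$ assumed in \cite{WXS} makes the ratio at most $(C/\underline\xi)^k\tau_0^2$. The proof of \eqref{main1} uses Assumption~\ref{asm} only at the steps before $k$.

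\medskip
For large $k$, \eqref{main1} says nothing about the ratio. The next theorem identifies an optimality property that never degrades. Let $\mathcal P_k$ be the set of real polynomials $p$ with $\deg p\le k$ and $p(0)=1$. For positive definite $K$, the quantity $\min_{p\in\mathcal P_k}|p(K)e_0|$ is the energy error of CG on the linearized problem.

\begin{thm}\label{thm2}
For every three-term iteration satisfying Assumption~\ref{asm}, with $\tau_0$ sufficiently small, there is a self-adjoint operator $\widetilde K$ on $\cL$ such that $\|\widetilde K-\bK\|\le C\tau_0$ and
\begin{equation}\label{main2}
\tau_k=\bigl(1+\cO(\tau_0^2)\bigr)\min_{p\in\mathcal P_k}\|p(\widetilde K)e_0\|\qquad\text{for all }k\ge0.
\end{equation}
The minimizing vector is a polynomial in $\zeta$, and its value at $\zeta=1$ is $\kappa_ke_k$.
\end{thm}

\begin{proof}
Take $T$, $V$ and $\widetilde K$ from Lemmas~\ref{rec} and \ref{lift}, and let $t_k=\sum_{j\ge k}\delta_j\iota_j$. Since $q_k\perp f_{k+1}$, we have $Q_kf_{k+1}=f_{k+1}$. Therefore
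\[
\Phi_kf_k-\Phi_{k+1}f_{k+1}=\Phi_k(f_k-f_{k+1})=\delta_k\phi_k.
\]
As $\|\Phi_kf_k\|=|f_k|\to0$, summation gives $Vt_k=\Phi_kf_k$. In particular $Vt_0=e_0$, and so $p(\widetilde K)e_0=Vp(T)t_0$.

Let $w_k=R_k(\iota_k/\delta_k-\iota_{k-1}/\delta_{k-1})$. The definitions of $\alpha_k$ and $\beta_k$ give $w_k-w_{k+1}=\delta_kT\iota_k$, and $w_k\to0$. Hence $Tt_0=w_0=(R_0/\delta_0)\iota_0$. By Lemma~\ref{basic}(i), no $R_k$ vanishes before the iteration stops. It follows that
\[
\spn\{Tt_0,\dots,T^kt_0\}=\spn\{\iota_0,\dots,\iota_{k-1}\}.
\]
The shortest vector $p(T)t_0$ with $p\in\mathcal P_k$ is thus $t_k$. Its image $\Phi_kf_k$ has norm $|f_k|=(1+\cO(\tau_0^2))\tau_k$, and $\Phi_k(1)=I$. If the iteration stops at $x_N$, both sides of \eqref{main2} vanish for $k\ge N$.
\end{proof}

Every point of the spectrum of $\widetilde K$ is within $\|\widetilde K-\bK\|$ of an eigenvalue of $K$. The spectral theorem gives the following consequence.

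\begin{cor}\label{cor}
Under the hypotheses of Theorem~\ref{thm2}, let $\Omega$ be the set of real numbers within $C\tau_0$ of an eigenvalue of $K$. Then, for all $k$,
\[
\rho(x_k)-\lambda_1\le(1+C\tau_0^2)\,\bigl(\rho(x_0)-\lambda_1\bigr)\min_{p\in\mathcal P_k}\max_{t\in\Omega}p(t)^2.
\]
\end{cor}

\noindent{\bf Remark.} LOPCG thus inherits the minimax polynomial bounds for CG, including those for clusters and outliers, once each eigenvalue is widened to an interval of radius $C\tau_0$. For example, let $\sigma_1,\dots,\sigma_d$ be the distinct eigenvalues of $K$, and take $p(t)=\prod_i(1-t/\sigma_i)^j$. Then $\tau_{jd}\le2\tau_0(C_K\tau_0)^j$ for all $j$, where $C_K$ depends on $K$. So for LOPCG the lower bound assumed in \cite{WXS} cannot hold for all $k$ with $\underline\xi$ independent of $x_0$.

\medskip
We now return to the ratio in \eqref{qopt}. Let $J=[a,b]\subseteq[-1,1]$, with $a<b$, contain the spectrum of $K$, and let $S=(2K-(a+b)I)/|J|$. With $\cT_j$ the Chebyshev polynomials, let $1/\Lambda_k$ be the smallest singular value of the map
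\[
\R^{k+1}\ni(c_0,\dots,c_k)\longmapsto\sum_{j=0}^kc_j\cT_j(S)\,e_0/|e_0|\in\E.
\]
Then $\Lambda_k\ge1$, and $\Lambda_k$ is determined by $K$, $J$ and the direction of $e_0$.

\begin{thm}\label{thm3}
Under the hypotheses of Theorem~\ref{thm2}, let $k\ge1$ and $Z=k^3\Lambda_k\tau_0/|J|<\infty$. Then
\[
\rho(x_k)-\rho(y_k^*)\le CZ^2\,\bigl(\rho(x_k)-\lambda_1\bigr).
\]
If $Z\le c$, then also $\tau_k=(1+\cO(Z))\min_{p\in\mathcal P_k}|p(K)e_0|$.
\end{thm}

\begin{proof}
The first claim is trivial if $Z>c$, so assume $Z\le c$. Note that $\tau_0\le2Z$. Let $S$ act on $\cL$ coefficientwise, let $\widetilde S=(2\widetilde K-(a+b)I)/|J|$, and put $\eta=\|\widetilde S-S\|\le C\tau_0/|J|$. Then $k^2\eta\le\frac12$. With $\mathcal U_l$ the Chebyshev polynomials of the second kind, the three-term recurrence gives
\[
\cT_j(\widetilde S)-\cT_j(S)=\mathcal U_{j-1}(S)(\widetilde S-S)+2\sum_{i=1}^{j-1}\mathcal U_{j-1-i}(S)(\widetilde S-S)\cT_i(\widetilde S).
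\]
Since $\|\mathcal U_l(S)\|\le l+1$, induction on $j\le k$ shows that $\|\cT_j(\widetilde S)-\cT_j(S)\|\le2j^2\eta\le1$ and $\|\cT_j(\widetilde S)\|\le2$.

Let $\psi=\sum_{j\le k}c_j\cT_j(\widetilde S)e_0$ and $\psi_0=\sum_{j\le k}c_j\cT_j(S)e_0\in\E$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{close}
\|\psi-\psi_0\|\le2\eta k^{5/2}\Lambda_k|\psi_0|\le CZk^{-1/2}|\psi_0|.
\end{equation}
Together with \eqref{main2}, this proves the second claim. In particular $\tau_k>0$.

By the proof of Theorem~\ref{thm2}, the vectors $\psi$ fill the space with orthonormal basis $\phi_0,\dots,\phi_{k-1}$, $\Phi_kf_k/|f_k|$. These are polynomials in $\zeta$ of degree at most $k$. Therefore $|\psi(1)-\psi_0|\le\sqrt{k+1}\,\|\psi-\psi_0\|$, and \eqref{close} gives $|\psi(1)|=(1+\cO(Z))\|\psi\|$. Equivalently, the Gram matrix of $q_0,\dots,q_{k-1},e_k/|e_k|$ is within $CZ$ of $I$ in the $2$-norm. Since $\sum_j|q_j-u_j|\le C\tau_0^2$, the same holds with $u_j$ in place of $q_j$. The $u_j$ span $W_k$, so $X_k\le CZ\tau_k$. Now apply \eqref{gap}.
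\end{proof}

\noindent{\bf Remark.} Suppose that $K$ has its $n-1$ eigenvalues at the Chebyshev nodes of a fixed interval $J$, and that $e_0$ has equal weights on them. Discrete orthogonality gives $\Lambda_k=\sqrt2$ for $1\le k\le n-2$. The ratio is then at most $Ck^6\tau_0^2/|J|^2$, so quasi-optimality persists for $k=o(\tau_0^{-1/3})$ in this range. Theorem~\ref{thm1} alone covers only $\cO(\log(1/\tau_0))$ steps.

\section{Examples and Limits of the Theory}\label{sec4}
Throughout this section $B=I$ and $A=H=\diag(0,\sigma_1,\dots,\sigma_N)$, where $1=\sigma_1<\dots<\sigma_N$. The preconditioner is
\[
M=\begin{pmatrix}1+z^Tz&z^T\\ z&I\end{pmatrix},\qquad z\in\R^N.
\]
The scaling of $M$ does not affect the iterates, so we write $K=\diag(\sigma_i)$. This does not depend on $z$. We start PL+1 from $x_0=v_1+\theta\bar e_0$ and let $\theta\to0$. Constants may now depend on the example.

\begin{lem}\label{limit}
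Let $\bar e_{k+1}$ minimize $|\cdot|$ over $\bar e_k+\spn\{K\bar e_k,\dots,K^m\bar e_k,\ \bar e_{k-1}-\bar e_k\}$. If the spanning vectors are linearly independent at all steps before $k$, then $e_k/\theta\to\bar e_k$.
\end{lem}

Both examples use a line search from $x_3$ along $s_0$, which stays in $U_3$. For $y=x_3-ts_0$ with $t=r_3^Ts_0/|s_0|^2$, we have $y^T(H-\tau_3^2I)y\le-(r_3^Ts_0)^2/|s_0|^2$. Also $y^Ty\le2$ for small $\theta$. Hence
\begin{equation}\label{lower}
\Gamma_3\ge\frac{(r_3^Ts_0)^2}{2|s_0|^2},\qquad r_3^Ts_0=\ip{e_3}{s_0}+\cO(\theta^4).
\end{equation}

\subsection{Sharpness for one inner step}
\begin{prop}\label{ex1}
Let $m=1$ and $N\ge3$, and let $\bar e_0$ have a nonzero component on every eigenvector of $K$. There is $z$ such that $\Gamma_3\ge c\tau_0^4$ for small $\theta$. If $N\ge4$, the ratio $\Gamma_3/\tau_3^2$ has exact order $\tau_0^2$. If $N=3$, the ratio equals $1$, and the bound $C\tau_0$ in Theorem~\ref{thm2} cannot be replaced by $o(\tau_0)$.
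\end{prop}

\begin{proof}
The $\bar e_k$ are the errors of linear CG. They do not depend on $z$, and $\bar e_k\ne0$ for $k<N$. Take $z=K\bar e_2$. By Lemma~\ref{limit},
\[
v_1^Tg_2=v_1^TMr_2=\theta z^Tz+o(\theta).
\]
The space $\cS_1$ contains $g_0$, $g_1$ and $s_0$. So $\ip{e_2}{s_0}=\cO(\theta^4)$, and $g_2^Tr_j=r_2^Tg_j=0$ for $j=0,1$. Using $Hx_j=r_j+\tau_j^2x_j$, we obtain
\[
\ip{d_2}{s_0}=g_2^TH(x_0-x_1)+\cO(\theta^5)=(\tau_0^2-\tau_1^2)\,v_1^Tg_2+\cO(\theta^4).
\]
Thus $|\ip{d_2}{s_0}|\ge c\theta^3$. As in the proof of Lemma~\ref{rec}, $d_2=au_2+bu_1$ with $a,b=\cO(\theta)$. Also $\ip{u_1}{s_0}=\cO(\theta^3)$. It follows that $|\ip{u_2}{s_0}|\ge c\theta^2$. Since $e_3=e_2-|s_2|u_2$, we get $|\ip{e_3}{s_0}|\ge c\theta^3$, and \eqref{lower} gives $\Gamma_3\ge c\theta^4$.

If $N\ge4$, then $\tau_3$ has order $\theta$, and Theorem~\ref{thm1} supplies the matching upper bound. If $N=3$, the vectors $d_j/\theta\to K\bar e_j$, $j=0,1,2$, are independent. So $U_3=\R^4$ and $\Gamma_3=\tau_3^2\ge c\tau_0^4$. On the other hand, insert into \eqref{main2} the cubic that vanishes at the eigenvalues of $K$. This gives $\tau_3\le C\|\widetilde K-\bK\|\tau_0$.
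\end{proof}

\subsection{Failure for two or more inner steps}
\begin{prop}\label{ex2}
Let $m\ge2$, $N=m+2$ and $M=I$. For every choice of the $\sigma_i$ there is $\bar e_0$ such that PL+1 satisfies $\tau_3\ge c\tau_0$ and
\[
\liminf_{\theta\to0}\frac{\rho(x_3)-\rho(y_3^*)}{\rho(x_3)-\lambda_1}>0.
\]
\end{prop}

\begin{proof}
We write $w(1),\dots,w(N)$ for the coordinates of $w\in\E$ in an eigenbasis of $K$ that is orthonormal for $\ip\cdot\cdot$. Let $\mathcal K(w)=\spn\{Kw,\dots,K^mw\}$. The Lagrange weights $\ell_i=\prod_{j\ne i}\sigma_j/(\sigma_j-\sigma_i)$ satisfy $\sum_i\ell_ip(\sigma_i)=p(0)$ whenever $\deg p\le m+1$, and $\ell_3>0$. For $w$ with no zero coordinate and $t\ne0$, define
\[
y_t(i)=\ell_i(1-\sigma_i/t)/w(i).
\]
Then $y_t\perp\mathcal K(w)$ and $\ip{y_t}w=1$.

Fix $t_0\in(\sigma_1,\sigma_2)$. We choose $w$ so that
\begin{equation}\label{two}
\sum_i\frac{\sigma_iw(i)^2}{t_0-\sigma_i}=0,\qquad
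|w|^2\sum_i\frac{\ell_i^2}{w(i)^2}\Bigl(1-\frac{\sigma_i}{t_0}\Bigr)\Bigl(1-\frac{\sigma_i}{\sigma_3}\Bigr)=1.
\end{equation}
For any positive $w(2),\dots,w(N)$, the first equation determines $w(1)>0$. With the other free coordinates fixed, the left side of the second equation tends to $-\infty$ as $w(2)\to0$ and to $+\infty$ as $w(4)\to0$. By continuity, a solution exists. This is where we need $N\ge4$.

Set $\bar e_0=|w|^2y_{t_0}$. It has no zero coordinate, and $\bar e_0(3)<0<w(3)$.

\emph{First cycle.} Let $w'(i)=\sigma_iw(i)/(t_0-\sigma_i)$. The Lagrange identity gives $\ip{w'}{K^j\bar e_0}=0$ for $0\le j\le m$, and \eqref{two} gives $w'\perp w$. Also $w\perp\mathcal K(\bar e_0)$ by the symmetry of $K$. So $w$ and $w'$ span the two-dimensional space $\mathcal K(\bar e_0)^\perp$. Both are orthogonal to $\bar e_0-w$. Hence $\bar e_1=w$.

\emph{Second cycle.} The space $\mathcal K(w)+\spn\{\bar e_0-w\}$ has dimension $N-1$, because $\bar e_0\perp\mathcal K(w)$ and $\ip{\bar e_0}{\bar e_0-w}=|\bar e_0-w|^2>0$. The second equation in \eqref{two} says that $\ip{y_{\sigma_3}}{\bar e_0}=1$, so $y_{\sigma_3}$ is normal to this space. Hence $\bar e_2=y_{\sigma_3}/|y_{\sigma_3}|^2$. Its third coordinate, and only that one, is zero. In particular $|\bar e_2|<|w|$.

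\emph{Third cycle.} Let $\hat v$ be the third basis vector. The space $\mathcal K(\bar e_2)$ has dimension $m$, and its orthogonal complement is $\spn\{w,\hat v\}$. Since $(w-\bar e_2)(3)\ne0$, the space $\mathcal K(\bar e_2)+\spn\{w-\bar e_2\}$ has dimension $N-1$. Its normal is
\[
y=w-\frac{|w|^2-|\bar e_2|^2}{w(3)}\,\hat v.
\]
We have $\ip y{\bar e_2}=|\bar e_2|^2$, so $\bar e_3=|\bar e_2|^2y/|y|^2\ne0$. Moreover,
\[
\ip y{\bar e_0-\bar e_1}=\frac{|w|^2-|\bar e_2|^2}{w(3)}\,\bigl(w(3)-\bar e_0(3)\bigr)>0.
\]
By Lemma~\ref{limit}, $\tau_3/\theta$ and $\ip{e_3}{s_0}/\theta^2$ have positive limits. The claim follows from \eqref{lower}.
\end{proof}

\section{Conclusions and future work}
Near a simple lowest eigenpair, LOPCG and GD+K with a fixed positive definite preconditioner stay within $C^k\tau_0^4$ of the optimum over the directions they generate, and the exponent is sharp. LOPCG is, in addition, exactly optimal at every step for one nearby linear problem. PL+1 with $m\ge2$ has the same properties when its inner polynomial is nearly constant, but it need not be quasi-optimal otherwise.

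The analysis is local, assumes exact arithmetic, and does not optimize the dependence of the constants on $\mu$. It does not cover block methods or TRPL+K for several eigenpairs. We also do not know whether Theorem~\ref{thm2} has an analogue with thick restarting.

\begin{thebibliography}{99}\small
\bibitem{BL} P.~Benner and X.~Liang, \emph{Convergence analysis of extended LOBPCG for computing extreme eigenvalues}, arXiv:2004.14002, 2020.
\bibitem{Ch} T.~Chen, \emph{A simple stability analysis of the Lanczos algorithm in finite precision arithmetic}, arXiv:2608.21268, 2026.
\bibitem{CT} T.~Chen and T.~Trogdon, \emph{Stability of the Lanczos algorithm on matrices with regular spectral distributions}, Linear Algebra Appl., 682 (2024); arXiv:2302.14842.
\bibitem{Co} A.~I. Cohen, \emph{Rate of convergence of several conjugate gradient algorithms}, SIAM J. Numer. Anal., 9 (1972), pp.~248--259.
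\bibitem{GY} G.~H. Golub and Q.~Ye, \emph{An inverse free preconditioned Krylov subspace method for symmetric generalized eigenvalue problems}, SIAM J. Sci. Comput., 24 (2002), pp.~312--334.
\bibitem{Gr} A.~Greenbaum, \emph{Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences}, Linear Algebra Appl., 113 (1989), pp.~7--63.
\bibitem{Kn86} A.~V. Knyazev, \emph{Computation of Eigenvalues and Eigenvectors in Mesh Problems: Algorithms and Error Estimates}, Moscow, 1986; English translation, arXiv:2612.00465.
\bibitem{Kn01} A.~V. Knyazev, \emph{Toward the optimal preconditioned eigensolver: Locally optimal block preconditioned conjugate gradient method}, SIAM J. Sci. Comput., 23 (2001), pp.~517--541.
\bibitem{Kn26} A.~V. Knyazev, \emph{Repeated Lanczos eigenvectors as reflections in Plato's cave}, arXiv:2612.00429, 2026.
\bibitem{Ov} E.~E. Ovtchinnikov, \emph{Jacobi correction equation, line search, and conjugate gradients in Hermitian eigenvalue computation I}, SIAM J. Numer. Anal., 46 (2008), pp.~2567--2592.
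\bibitem{Pa} C.~C. Paige, \emph{An augmented stability result for the Lanczos Hermitian matrix tridiagonalization process}, SIAM J. Matrix Anal. Appl., 31 (2010), pp.~2347--2359.
\bibitem{SCB} N.~Shao, W.~Chen, and Z.~Bai, \emph{EPIC: a provable accelerated eigensolver based on preconditioning and implicit convexity}, arXiv:2401.11786, 2024.
\bibitem{SL} Z.~Shen and X.~Liang, \emph{Local convergence behavior of extended local optimal block preconditioned conjugate gradient method for computing eigenvalues of Hermitian matrices}, arXiv:2505.08218, 2025.
\bibitem{SS} A.~Stathopoulos and Y.~Saad, \emph{Restarting techniques for the (Jacobi-)Davidson symmetric eigenvalue methods}, Electron. Trans. Numer. Anal., 7 (1998), pp.~163--181.
\bibitem{WXS} L.~Wu, F.~Xue, and A.~Stathopoulos, \emph{TRPL+K: Thick-restart preconditioned Lanczos+K method for large symmetric eigenvalue problems}, arXiv:1711.10128, 2017.
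\end{thebibliography}

\appendix
\section{Appendix: Proofs of the Lemmas}

\begin{proof}[\bf Proof of Lemma~\ref{basic}]
(i) Let $\|x\|_+^2=x^T(H+B)x$ and $\|r\|_-^2=r^T(H+B)^{-1}r$. Then
\[
\|Nr\|_+\le\|N\|_+\|r\|_-,\qquad\|Hx\|_-\le|x|,\qquad\|Bx\|_-\le\|x\|_B.
\]
By \eqref{chart}, $\tau_k\le|e_k|\le(1+\tau_k^2)\tau_k$ and $\|x_k\|_B\le2$. So $\|r_k\|_-=\cO(\tau_k)$, and
\[
g_k-M_*Hx_k=(M_k-M_*)r_k-\tau_k^2M_*Bx_k
\]
has $\|\cdot\|_+$-norm $\cO(\tau_k^2)$. In particular $|v_1^TBg_k|\le\|g_k\|_+=\cO(\tau_k)$. Since $d_k=Pg_k-(v_1^TBg_k)e_k$ and $|Px|=|x|\le\|x\|_+$, we get $d_k=Ke_k+\cO(\tau_k^2)$. Next, $r_k^Tx_k=0$ gives
\[
r_k^Tg_k=r_k^Td_k=\ip{e_k}{d_k}-\tau_k^2e_k^TBd_k=\ip{e_k}{d_k}+\cO(\tau_k^4).
\]
Both lower bounds now follow from Assumption~\ref{asm}.

(ii) Each vector $v_1+e_k-td_k$ lies in $\cS_k$. By \eqref{chart} and (i),
\[
\tau_{k+1}^2\le|e_k|^2-\ip{d_k}{e_k}^2/|d_k|^2\le(1+2\tau_0^2-c)\tau_k^2.
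\]
This gives $\xi$. The bounds on $|s_k|$ follow from the triangle inequality.

(iii) For $s\in\cS_k\cap\E$, the Galerkin condition $s^Tr_{k+1}=0$ reads $\ip s{e_{k+1}}=\tau_{k+1}^2s^TBe_{k+1}$. This proves the first claim. Since $u_{k-1}$ lies in both $\cS_{k-1}$ and $\cS_k$, we obtain $\ip{s_k}{u_{k-1}}=\ip{e_k}{u_{k-1}}-\ip{e_{k+1}}{u_{k-1}}=\cO(\tau_k^3)$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{rec}]
The space $\cS_k\cap\E=\spn\{d_k,u_{k-1}\}$ contains the nearly orthogonal unit vectors $u_k$ and $u_{k-1}$. Hence $d_k$ is a combination of them, with coefficients $\cO(\tau_k)$. This also proves the claim on $W_k$.

Define $\kappa_{k+1}=\kappa_k\ip{e_k}{e_{k+1}}/|e_{k+1}|^2$, or $\kappa_{k+1}=\kappa_k$ if $e_{k+1}=0$. This gives the stated orthogonality. By Lemma~\ref{basic}(iii), $\kappa_{k+1}/\kappa_k=1+\cO(\tau_k\tau_{k+1})$, so $\kappa_k=1+\cO(\tau_0^2)$. Moreover, $f_k-f_{k+1}=\kappa_ks_k+\cO(\tau_k\tau_{k+1}^2)$. Consequently
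\[
c\tau_k\le\delta_k\le C\tau_k,\qquad q_k=u_k+\cO(\tau_{k+1}^2),\qquad\ip{q_k}{q_{k-1}}=\cO(\tau_k^2).
\]
As $R_k=\cO(\tau_k^2)$, the $\alpha_k$ and $\beta_k$ are bounded, and $\nu_k=\cO(\tau_k^2)$.

By Lemma~\ref{basic}(i),
\[
Kf_k=aq_k+bq_{k-1}+\cO(\tau_k^2),\qquad a,b=\cO(\tau_k).
\]
Take the inner product with $f_k$. Since $\ip{q_k}{f_k}=\delta_k$ and $\ip{q_{k-1}}{f_k}=0$, we get $a\delta_k=R_k+\cO(\tau_k^3)$. For $k\ge1$, Lemma~\ref{basic}(i) and (iii) give
\[
\ip{Ke_k}{e_{k-1}}=\ip{e_k}{d_{k-1}}+\cO(\tau_k\tau_{k-1}^2)=\cO(\tau_k\tau_{k-1}^2).
\]
So the inner product with $f_{k-1}=f_k+\delta_{k-1}q_{k-1}$ yields $a\delta_k+b\delta_{k-1}=\cO(\tau_k\tau_{k-1}^2)$. With the convention $\tau_{-1}=\tau_0$, we conclude that
\[
Kf_k=R_k\Bigl(\frac{q_k}{\delta_k}-\frac{q_{k-1}}{\delta_{k-1}}\Bigr)+\cO(\tau_k\tau_{k-1}).
\]
If the iteration stops at $x_N$, this relation reads $0=0$ at index $N$. Subtract the relation for $k+1$ from the one for $k$ and divide by $\delta_k$. The result is \eqref{lan} with $h_k=\cO(\tau_{k-1})$. The bound on the sum follows from Lemma~\ref{basic}(ii).
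\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lift}]
Let $|\zeta|=1$. Then $Q_k(\zeta)$ is unitary on the complexification of $\E$, so $\|\phi_k\|=1$. For $l>k$, the inner product of $\phi_k$ and $\phi_l$ is the mean over the circle of
\[
q_k^*Q_k\cdots Q_{l-1}q_l=\zeta\,q_k^*Q_{k+1}\cdots Q_{l-1}q_l,
\]
which is zero. Thus $V$ is an isometry. By the same argument, for each $j$ the functions $Q_{j+1}\cdots Q_{k-1}q_k$, $k>j$, are orthonormal.

Define
\[
L_k=K+\beta_k\bigl[(\bar\zeta-1)q_{k-1}q_k^*+(\zeta-1)q_kq_{k-1}^*\bigr],\qquad L_0=K.
\]
Write $q=q_k$, $v=\beta_kq_{k-1}$ and $w=\beta_{k+1}q_{k+1}$, so that $\ip qv=\nu_k$ and $\ip qw=\nu_{k+1}$. Using \eqref{lan}, we compute
\begin{align*}
KQ_k-Q_kK&=(\zeta-1)\bigl[(v+w+h_k)q^*-q(v+w+h_k)^*\bigr],\\
(L_k-K)Q_k&=(\zeta-1)(qv^*-vq^*)+(\zeta-1)^2\nu_kqq^*,\\
Q_k(L_{k+1}-K)&=(\zeta-1)(wq^*-qw^*)+(\zeta-1)^2\nu_{k+1}qq^*.
\end{align*}
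Therefore
\[
E_k:=L_kQ_k-Q_kL_{k+1}=(\zeta-1)(h_kq^*-qh_k^*)+(\zeta-1)^2(\nu_k-\nu_{k+1})qq^*,
\]
and $\|E_k\|\le4|h_k|+4|\nu_k-\nu_{k+1}|$. Telescoping gives
\begin{equation}\label{tel}
K\Phi_k=\Phi_kL_k+\sum_{j<k}\Phi_jE_jQ_{j+1}\cdots Q_{k-1}.
\end{equation}
Next, $L_kq=\bar\zeta v+\alpha_kq+w+h_k+(\zeta-1)\nu_kq$. We have $\bar\zeta\Phi_kv=\beta_k\phi_{k-1}$ and $\Phi_kw=\beta_{k+1}\phi_{k+1}-(\zeta-1)\nu_{k+1}\phi_k$. Hence
\[
\Phi_kL_kq_k=VT\iota_k+\Phi_k\hat h_k,\qquad\hat h_k=h_k+(\zeta-1)(\nu_k-\nu_{k+1})q_k.
\]

Let $G=\bK V-VT$. For a finitely supported sequence $a$, \eqref{tel} gives
\[
Ga=\sum_ka_k\Phi_k\hat h_k+\sum_j\Phi_jE_j\sum_{k>j}a_kQ_{j+1}\cdots Q_{k-1}q_k.
\]
By orthonormality, each inner sum has norm at most $\|a\|_2$. It follows that
\[
\|G\|\le\sum_k\bigl(5|h_k|+6|\nu_k-\nu_{k+1}|\bigr)\le12\sum_k(|h_k|+|\nu_k|).
\]
Finally, $V^*G=V^*\bK V-T$ is self-adjoint, and so is
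\[
\widetilde K=\bK-GV^*-VG^*(I-VV^*).
\]
This operator satisfies $\widetilde KV=\bK V-G=VT$ and $\|\widetilde K-\bK\|\le2\|G\|$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{limit}]
We argue by induction on $k$. Suppose that $e_j/\theta\to\bar e_j$ for $j\le k$. Since $\rho(x_k)=\cO(\theta^2)$, we have $\theta^{-1}(MF_k)^ix_k\to(MA)^i\bar e_k$ for $1\le i\le m$. After subtracting the multiple of $x_k$ that puts it in $\E$, this vector tends to $P(MA)^i\bar e_k=K^i\bar e_k$.

Thus $e_{k+1}/\theta$ minimizes $|y|^2/(1+\theta^2y^Ty)$ over an affine space whose base point and spanning vectors converge to those in the statement. The limiting spanning vectors are independent, so the affine spaces converge. The objective converges to $|y|^2$ uniformly on bounded sets, and the minimizers are bounded by \eqref{chart}. They therefore converge to the unique minimizer $\bar e_{k+1}$ of the limit problem.
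\end{proof}

\end{document}
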